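# Exact Worst-Case Rates of Generalized Nyström Regression with Symmetric Separating Kernels in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Nyström kernel regression (GNKR) fits $n$ observations with $m$ subsampled sections of a possibly indefinite kernel. Chen, Xia, Cai and Huang proved the learning rate $O(m^{-\beta})$ for targets with approximation exponent $\beta$, and proposed column-norm subsampling. We determine, kernel by kernel, how far this rate can be improved. Consider any continuous symmetric kernel on a convex body in $\mathbb R^d$, $d\ge2$, that is *separating*: its sections are pairwise linearly independent. For $1/2\le\beta\le1$, $n\ge m^3$ and small regularization, the worst-case expected excess risk has exact order $m^{-q\beta}$. The pair of exponents $q$ for uniform and column-norm subsampling takes only four values, $(2,2)$, $(2,4/3)$, $(1,2)$ and $(1,1)$, and we characterize the kernels with each value. In particular, column-norm subsampling squares the rate for the distance kernel but loses a third of the exponent for Mercer kernels with a zero. The rate $m^{-\beta}$ is sharp under both rules unless the kernel is, up to sign, positive semi-definite or hyperbolic. The classification fails in dimension one, where every exponent between $1$ and $2$ occurs for $\beta=1$ under uniform subsampling.

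## 1 Introduction

The Nyström method lowers the cost of kernel regression by keeping only $m$ columns of the kernel matrix. Its theory was first developed for Mercer kernels [9, 19]. Chen, Xia, Cai and Huang [3] removed the definiteness requirement by combining subsampling with $\ell_2$ coefficient regularization. For the resulting algorithm, GNKR, they obtained rates up to $O(m^{-1})$. They also proposed sampling columns in proportion to their unsquared Euclidean norms, and tested this rule with the Gaussian and Epanechnikov kernels.

Their analysis leaves two questions open.

- *Sharpness for a given kernel.* The rate $m^{-1}$ is that of a Monte Carlo average. Mercer kernels are known to allow about $m^{-2}$. A lower bound for one specially built kernel says nothing about the kernel that a user has chosen. For which kernels can the rate be improved?
- *Effect of the sampling rule.* Column-norm subsampling is motivated in [3] by a variance criterion, and its experimental gains are small. Can it change the rate, and in which direction?

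We answer both questions for continuous symmetric separating kernels on convex bodies of dimension at least two, in the worst case over the distributions considered in [3]. Our contributions are as follows.

- *Exact rates.* For $\beta\in[1/2,1]$ and $n\ge m^3$, we prove matching upper and lower bounds for each such kernel. They cover sampling by any power $a\in[0,2]$ of the column norm. The lower bounds apply to every estimator in the subsampled space.
- *Both effects of column-norm subsampling.* The rule of [3] raises the exponent from $1$ to $2$ for one family of indefinite kernels. It lowers the exponent from $2$ to $4/3$ for one family of Mercer kernels. For all remaining kernels in our class it leaves the exponent unchanged.
- *A gap that depends on dimension.* Under uniform subsampling no exponent strictly between $1$ and $2$ occurs in our class. On an interval, kernels of rank three realize all of them.

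## 2 Related Works

Coefficient regularization with general kernels was analyzed in [21, 22], and its Nyström version in [3, 10]. It is closely related to regression with the random features $K(t,\cdot)$ [1, 20]. These works give sufficient sample sizes or numbers of features. The lower bounds of [1] come from eigenvalue decay, so they cannot detect the obstruction found here, which occurs even at finite rank. For Mercer kernels and uniform subsampling, the exponent $2$ follows up to logarithms from the projection estimates of [9, 19], and we do not claim it as new.

For bounded matrices, Bhattacharjee, Musco and Rutkowski [2] approximate eigenvectors to accuracy $\epsilon n$ from about $\epsilon^{-2}$ columns in the symmetric case and $\epsilon^{-1}$ columns in the positive semi-definite case. They prove nearly matching lower bounds. This is the closest earlier separation, and it concerns the worst matrix in each class, whereas we fix the kernel. Indefinite Nyström approximation is also studied in [4, 16, 18]. In particular, Nakatsukasa and Park [16] identify nearly singular core matrices as a source of instability. Squared column norms go back to [6], and sampling rules are compared empirically in [8].

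Kernels with one positive eigenvalue underlie Micchelli's interpolation theorem [12] and describe subsets of hyperbolic space [13]. We know of no earlier result giving their Nyström rates. Our proofs use the leave-one-out argument of [5, 15] and an exchangeability argument as in [14]. The use of a second dimension is in the spirit of Mairhuber's theorem [11], and one step adapts the idea of Nöbeling's projection theorem (see [17]).

## 3 Generalized Nyström Kernel Regression

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $K$ be a continuous symmetric kernel on $\mathcal X$ with $|K|\le1$, and call $K_x=K(x,\cdot)$ its *section* at $x$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathcal X\times[-1,1]$. Write $\rho_{\mathcal X}$ for the marginal, $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$.

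Given landmarks $\bar x_1,\dots,\bar x_m$, set
$$\mathcal H_m=\Big\{f_\alpha=\sum_{j=1}^m\alpha_jK_{\bar x_j}:\alpha\in\mathbb R^m\Big\}.$$
GNKR [3] returns $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where
$$\alpha_{\mathbf z}=\arg\min_\alpha\Big\{\frac1n\sum_{i=1}^n(y_i-f_\alpha(x_i))^2+\lambda m\|\alpha\|_2^2\Big\}.$$
Predictions are clipped to $[-1,1]$ by the operator $\pi$.

Let $\mathbf k_i$ be the $i$th column of the kernel matrix. For $a\in[0,2]$, *$a$-subsampling* draws the landmarks independently from $x_1,\dots,x_n$ with probabilities proportional to $\|\mathbf k_i\|_2^a$. We set $0^0=1$, and sample uniformly if all weights vanish. The main cases are:

- *Uniform subsampling:* $a=0$.
- *Column-norm subsampling* [3]: $a=1$.
- *Squared-norm subsampling* [6]: $a=2$.

## 4 Learning Theory Analysis

This section states the results, and the Appendix contains the proofs. As in [3], let $L_Kg=\int g(t)K_t\,d\rho_{\mathcal X}(t)$ and define the approximation error
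$$D(\lambda)=\inf_{g\in L^2(\rho_{\mathcal X})}\big\{\|L_Kg-f_\rho\|_\rho^2+\lambda\|g\|_\rho^2\big\}.$$

**Definition 1** *The kernel $K$ is* separating *if $K_x$ and $K_t$ are linearly independent whenever $x\ne t$. It is* hyperbolic *if $K(x,x)\ge0$ for all $x$ and each Gram matrix $K_{SS}=(K(s,s'))_{s,s'\in S}$, $S$ finite, has at most one positive eigenvalue. It* has a zero *if $K(x,t)=0$ for some $x,t\in\mathcal X$.*

Table 1 assigns an exponent $q=q(K,a)$ to every separating kernel.

**Table 1: Kernel types and exponents. PSD means positive semi-definite.**

| Type | $K$ or $-K$ is | $q(K,a)$ | Uniform | Column-norm |
|---|---|---|---|---|
| I | PSD or hyperbolic, with no zero | $2$ | $2$ | $2$ |
| II | PSD, with a zero | $4/(2+a)$ | $2$ | $4/3$ |
| III | hyperbolic, with a zero | $2/(2-\min\{a,1\})$ | $1$ | $2$ |
| IV | (all remaining kernels) | $1$ | $1$ | $1$ |

We begin with the generalization bound, which needs no smoothness beyond continuity.

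**Theorem 1** *Let $K$ be separating, $a\in[0,2]$ and $q=q(K,a)$. For every $\rho$, all $n\ge m\ge4$ and $0<\lambda\le m^{-3}$, GNKR with $a$-subsampling satisfies*
$$\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\Big(D\big(m^{-q}+n^{-1}\big)+\frac mn\Big),$$
*where $C$ depends only on $K$ and $a$.*

To obtain rates we use the approximation condition of [3], with its constant normalized to one.

**Definition 2** *For $0<\beta\le1$, let $\mathcal P_\beta$ be the set of distributions on $\mathcal X\times[-1,1]$ with $D(\lambda)\le\lambda^\beta$ for all $\lambda>0$.*

Our main result is that every exponent in Table 1 is exact.

**Theorem 2** *Let $d\ge2$, let $K$ be separating, and let $a\in[0,2]$, $\beta\in[1/2,1]$ and $q=q(K,a)$. There are positive constants $c,C,m_0$, depending only on $K,a,\beta$, such that for $m\ge m_0$, $n\ge m^3$ and $0<\lambda\le m^{-3}$,*
$$c\,m^{-q\beta}\le\sup_{\rho\in\mathcal P_\beta}\mathbb E\inf_{f\in\mathcal H_m}\|\pi(f)-f_\rho\|_\rho^2\le\sup_{\rho\in\mathcal P_\beta}\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\,m^{-q\beta}.$$
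*The lower bound holds for all $n\ge m$. For type IV, and for type III with $a\le1$, the theorem holds for all $\beta\in(0,1]$.*

The best choice of parameter in [3, Theorem 2] gives $m^{-\beta}$. By Theorem 2, this cannot be improved for any type IV kernel under these sampling rules. More data, a smoother type IV kernel or a different penalty will not help. For type I the rate is squared. For type III, the power $a=1$ chosen in [3] is the smallest one that reaches $q=2$.

The slow rate comes from the following configuration.

**Definition 3** *A* trap *is a finite set $S$ with $K_{SS}\ne0$ such that some nonzero function in $\operatorname{span}\{K_s:s\in S\}$ vanishes on $S$.*

Suppose this function is nonzero at $t$. Then the sections at $S$ cannot reproduce $K_t$ even on $S$. If $t$ is rare and is missed by the landmarks, an error appears where almost all of the mass lies. Singularity of $K_{SS}$ is not enough for this: a PSD polynomial kernel has many singular Gram matrices and no trap.

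**Theorem 3** *If $d\ge2$, every separating kernel of type IV has a trap.*

Theorem 3 allows arbitrary linear relations among three or more sections. Such relations can disconnect the set of independent tuples, which is the main difficulty in its proof.

For the upper bounds, we start from the Monte Carlo stepping stone of [3] and correct its residual with a second batch of landmarks. The correction needs a positive semi-definite kernel whose sections at the landmarks lie in $\mathcal H_m$. For hyperbolic $K$, we build one from a suitable pair of landmarks. Column-norm subsampling finds such a pair often enough even when the diagonal of $K$ vanishes.

Finally, the condition $d\ge2$ cannot be removed from Theorem 2.

**Theorem 4** *For $\theta>1$, consider the separating kernel $K(x,t)=(1+xt^\theta+x^\theta t)/3$ on $[0,1/2]$, with uniform subsampling. There are $c,C>0$ such that, for all large $m$ and $n\ge m^3$,*
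$$\sup_{\rho\in\mathcal P_1}\mathbb E\inf_{f\in\mathcal H_m}\|\pi(f)-f_\rho\|_\rho^2\ge c\,m^{-1-1/\theta},\qquad \sup_{\rho\in\mathcal P_1}\limsup_{\lambda\downarrow0}\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\,m^{-1-1/\theta}.$$

## 5 Analysis of Examples

Table 2 applies Theorem 2 to standard kernels, rescaled so that $|K|\le1$. All of them are separating, because their Gram matrices at two distinct points are invertible.

**Table 2: Exact worst-case orders for $d\ge2$, $\beta=1$ and $n\ge m^3$.**

| Kernel | Type | Uniform | Column-norm |
|---|---|---|---|
| Gaussian | I | $m^{-2}$ | $m^{-2}$ |
| Multiquadric $(1+\lVert x-t\rVert^2)^{1/2}$ | I | $m^{-2}$ | $m^{-2}$ |
| Strictly positive definite radial, with support radius below $\operatorname{diam}\mathcal X$ | II | $m^{-2}$ | $m^{-4/3}$ |
| Distance $\lVert x-t\rVert$ | III | $m^{-1}$ | $m^{-2}$ |
| Epanechnikov $(1-\lVert x-t\rVert^2/(2\sigma^2))_+$ | IV | $m^{-1}$ | $m^{-1}$ |

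The Gram matrices of the multiquadric and distance kernels are negative semi-definite on vectors with zero sum [12]. Hence both kernels are hyperbolic.

For the Epanechnikov kernel, two distinct points have a positive definite Gram matrix. Three collinear points at small equal spacing $h$ have Gram determinant $-8(h^2/2\sigma^2)^3<0$. So this kernel has type IV at every bandwidth. This includes large bandwidths, at which its rank on $\mathcal X$ is at most $d+2$.

## 6 Conclusion

For symmetric separating kernels on convex bodies of dimension at least two, the worst-case Nyström exponent is determined by the signature of the kernel and the presence of a zero. This settles, in the range of Theorem 2, when the rate of [3] is sharp and when its sampling rule helps or hurts. Our upper bounds are in expectation. The hard distributions are finitely supported and depend on $m$, so a fixed distribution may allow faster convergence. We have not classified nonsymmetric kernels, or the cases with $\beta<1/2$ that Theorem 2 excludes.

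## Appendix

Positive constants $c,C$ depend only on $K,a,\beta$ and may change from line to line. Replacing $K$ by $-K$ does not change the sampling rule, the estimator or $D$.

Let $V=\operatorname{span}\{K_x:x\in\mathcal X\}\subset C(\mathcal X)$. It carries the symmetric bilinear form
$$\Big\langle\sum_ic_iK_{x_i},f\Big\rangle_K=\sum_ic_if(x_i),$$
which is well defined because $K$ is symmetric. The map $x\mapsto K_x$ is continuous into $C(\mathcal X)$, and a separating kernel has no zero section.

### A Proof of Theorem 3

Assume that $K$ has no trap. We show that $K$ or $-K$ is PSD or hyperbolic.

Call a tuple of points *independent* if its sections are, and write $\operatorname{sp}(\cdot)$ for their span. The inertia of the Gram matrix of an independent tuple depends only on this span.

Every neighbourhood in $\mathcal X$ contains a two-dimensional disc, and a continuous real function on a disc is never injective. It follows that $\dim V\ge3$. Otherwise a ratio of the two coordinates of $K_x$ would be locally continuous and injective.

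**Step 1: independent tuples of length at least two have invertible Gram matrices.** If such a matrix were singular and nonzero, the tuple would be a trap. If it were zero, take two of its points $y,z$ and a point $x$ with $K(z,x)\ne0$. The nonzero function $K(y,x)K_z-K(z,x)K_y$ vanishes on $\{x,y,z\}$, which is then a trap.

**Step 2: for each $r\ge2$, all independent $r$-tuples have the same inertia.** By Step 1, inertia is constant along continuous motions through independent $r$-tuples.

Suppose the claim fails. By the exchange property of linear independence, two independent $r$-tuples that differ in one point have different inertia. Their spans differ, so their union $p_0,\dots,p_r$ is independent. Put $W_i=\operatorname{sp}(p_j:j\ne i)$. Let $I$ be the set of $i$ for which $W_i$ has the inertia of $W_0$. It is nonempty and proper. Put $U=\operatorname{sp}(p_i:i\in I)$.

Take a segment from a point indexed in $I$ to a point indexed outside $I$. Let $y$ be its last point with $K_y\in U$. The expansion of $K_y\neq0$ involves some $K_{p_i}$ with $i\in I$. Replace this $p_i$ by $y$. This preserves independence, and it does not change $U$, $W_i$, or any $W_l$ with $l\notin I$.

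Now move $p_i$ onward from $y$ to the first point $y'$ with $K_{y'}\in W_i$. Such a point exists because the section at the end of the segment lies in $W_i$. It comes strictly after $y$, so $K_{y'}\notin U$. Hence the expansion of $K_{y'}$ in the basis of $W_i$ involves some $K_{p_l}$ with $l\notin I$. The tuple omitting $p_l$ therefore stays independent during the whole motion, including its end. It spans $W_l$ at the start and $W_i$ at the end. These spaces have different inertia, a contradiction.

For $3\le r\le\dim V$, we may now define $\chi_r\in\{+,-\}$ as the sign gained by the inertia in passing from length $r-1$ to length $r$.

**Step 3: a change of sign gives a local real coordinate.** Let $k\ge1$ and $\dim V\ge k+2$. Let $(B,x_0,p)$ be independent with $|B|=k-1$. If $k=1$, assume $K(x_0,x_0)\ne0$. Both $(B,x_0)$ and $(B,x_0,p)$ have invertible Gram matrices. Let $\chi$ be the sign gained in passing from the first to the second.

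We claim that if $\chi\ne\chi_{k+2}$, there is a continuous real function $h$ near $x_0$ such that
$$h(x)=h(t)\iff\operatorname{sp}(B,x)=\operatorname{sp}(B,t).\tag{1}$$

For $x$ near $x_0$, define $e(x)\in\operatorname{sp}(B,x)\setminus\operatorname{sp}(B)$ as follows.

- If $B$ is empty or $K_{BB}$ is invertible, take the component of $K_x$ orthogonal to $\operatorname{sp}(B)$. Scale it by a positive number so that $|\langle e(x),e(x)\rangle_K|=1$.
- Otherwise, Step 1 gives $B=\{z\}$ with $K(z,z)=0$ and $K(z,x_0)\ne0$. Take
$$e(x)=\frac{K_x}{K(z,x)}-\frac{K(x,x)}{2K(z,x)^2}K_z.$$
This is the unique vector of $\operatorname{sp}(z,x)$ with $\langle e,K_z\rangle_K=1$ and $\langle e,e\rangle_K=0$.

In both cases the coefficients of $e(x)$ are continuous. The numbers $\langle e(x),e(x)\rangle_K$ and $\langle e(x),K_z\rangle_K$, $z\in B$, do not depend on $x$. Put $h(x)=\langle e(x),K_p\rangle_K$.

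Equal spans give $e(x)=e(t)$ near $x_0$, and so $h(x)=h(t)$. In the first case the alternative $e(x)=-e(t)$ is excluded by continuity of $\langle e(x),e(t)\rangle_K$.

Conversely, suppose that $h(x)=h(t)$ and the spans differ. Put
$$v=e(x)-e(t),\qquad W=\operatorname{sp}(B)+\mathbb R\,(e(x)+e(t)).$$
Then $v$ is orthogonal to $W$ and to $K_p$. For $x,t$ close to $x_0$, continuity shows that $W$ and $W+\mathbb RK_p$ have the inertia of $(B,x_0)$ and $(B,x_0,p)$, respectively.

The space $W+\mathbb Rv=\operatorname{sp}(B,x,t)$ has dimension $k+1$. By Step 2, $\langle v,v\rangle_K$ is therefore nonzero with sign $\chi$. The orthogonal sum $(W+\mathbb RK_p)+\mathbb Rv=\operatorname{sp}(B,x,t,p)$ then has dimension $k+2$, so the same sign equals $\chi_{k+2}$. This contradiction proves (1).

**Step 4: all the signs $\chi_r$ agree.** Suppose $\chi_{k+1}\ne\chi_{k+2}$ for some $k\ge2$. Take independent points $p_0,\dots,p_{k+1}$. For $x$ near $p_0$, orthogonal decomposition gives
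$$K_x=\gamma(x)\Big(K_{p_0}+\sum_{i=1}^{k+1}\xi_i(x)K_{p_i}+\eta(x)\Big).$$
Here $\gamma\ne0$, the functions $\xi_i$ are continuous, and $\eta(x)$ is orthogonal to every $K_{p_i}$. Since $K$ is separating, the map $(\xi_1,\dots,\xi_{k+1},\eta)$ is injective.

For distinct $i,j\ge1$, apply Step 3 with $x_0=p_0$, $p=p_i$ and $B=\{p_l:l\ne0,i,j\}$. We obtain a continuous real function $h_{ij}$ with the same level sets as $(\xi_i,\xi_j,\eta)$. Fix a closed disc $Q$ on which all of this holds. If every $\xi_i$ were constant on $Q$, then $h_{12}$ would be injective there. So we may assume that $\xi_1$ is nonconstant.

A compact totally disconnected set cannot disconnect a closed disc [7, Chapters II and IV]. Thus, for each $\tau\in(\min_Q\xi_1,\max_Q\xi_1)$, the level set $\{\xi_1=\tau\}\cap Q$ contains a connected set $Q_\tau$ with more than one point. By injectivity, some $h_{1j}$ is nonconstant on $Q_\tau$, so $h_{1j}(Q_\tau)$ is an interval of positive length. One index $j$ serves for uncountably many $\tau$. The corresponding intervals are disjoint, because $h_{1j}$ determines $\xi_1$. This is impossible in $\mathbb R$.

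**Step 5: conclusion.** Replace $K$ by $-K$ if necessary, so that all $\chi_r$ are negative. Let $K(x_0,x_0)\ne0$ and consider Step 3 with $k=1$. A function satisfying (1) would be injective, so $\chi=\chi_3=-$. Hence the common inertia of pairs consists of the sign of $K(x_0,x_0)$ and a minus sign.

This excludes the inertia $(+,+)$ for pairs. If pairs have inertia $(-,-)$, then $-K$ is PSD. If they have inertia $(+,-)$, every nonzero diagonal value is positive and no Gram matrix has two positive eigenvalues. In that case $K$ is hyperbolic. ∎

### B Proof of Theorem 1

For a finitely supported probability measure $\mu$, write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and set
$$L_\mu g=\int g(t)K_t\,d\mu(t),\qquad b(t)=\|K_t\|_\mu\le1,\qquad Z=\int b^a\,d\mu\le1.$$
When $Z>0$, put $w=b^a/Z\ge b^a$. If $\mu$ is an empirical measure, $a$-subsampling draws independently from $w\mu$.

The first lemma adapts the leave-one-out bound of [15] to landmarks whose law depends on all the inputs.

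**Lemma 1** *Let $\mu$ be the empirical measure of $N=n+1$ independent inputs. Let $f_\alpha$ use $m$ landmarks drawn from these inputs by $a$-subsampling. For every $\lambda>0$,*
$$\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le\mathbb E\min_\alpha\big\{\|f_\alpha-f_\rho\|_\mu^2+\lambda m\|\alpha\|_2^2\big\}+\frac{16m}N.$$

*Proof.* Draw labels $Y=(y_1,\dots,y_N)$ as well. For a list $J$ of $m$ landmark indices, let $M$ be the $N\times m$ design matrix. Let $f_J^{(l)}$ be the ridge fit with row $l$ deleted and penalty $\lambda mn\|\alpha\|_2^2$. Put
$$e_l(J)=\big(\pi(f_J^{(l)})(x_l)-f_\rho(x_l)\big)^2\le4.$$
Let $P$ be the law of $J$ computed from all $N$ inputs, and $P_l$ its law computed without $x_l$. For each $l$, the left side of the lemma equals $\mathbb E\sum_JP_l(J)e_l(J)$.

We first replace $P_l$ by $P$. Let $\Lambda$ and $\Lambda_l$ be the sums of the weights $\|\mathbf k_i\|_2^a$ in the two cases. If $\Lambda=0$, every predictor vanishes at every input, and $e_l$ does not depend on $J$. So assume $\Lambda>0$. Deleting an observation does not increase any weight, hence $(\Lambda_l/\Lambda)^mP_l\le P$. Therefore
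$$\sum_JP_l(J)e_l(J)\le\sum_JP(J)e_l(J)+4m(1-\Lambda_l/\Lambda).$$
Since $1-(1-u)^{a/2}\le u$ on $[0,1]$, deleting row $l$ reduces the weight of a nonzero column $i$ by at most the fraction $K(x_l,x_i)^2/\|\mathbf k_i\|_2^2$. These fractions sum to one over $l$. Adding the weights of the deleted columns gives $\sum_l(\Lambda-\Lambda_l)\le2\Lambda$. On average over $l$, the replacement costs at most $8m/N$.

Now fix $J$ and put $H=M(M^TM+\lambda mnI)^{-1}M^T$. Then $0\le H_{ll}\le1$, $\operatorname{tr}H\le m$, and
$$y_l-(HY)_l=(1-H_{ll})\big(y_l-f_J^{(l)}(x_l)\big).$$
The clipped squared loss is at most $4$ and at most the unclipped loss. Using $1\le(1-H_{ll})^2+2H_{ll}$, we get
$$\big(y_l-\pi(f_J^{(l)})(x_l)\big)^2\le\big(y_l-(HY)_l\big)^2+8H_{ll}.$$
For every $\alpha$, the sum of the right sides is at most $\|Y-M\alpha\|_2^2+\lambda mn\|\alpha\|_2^2+8m$. Given the inputs and $J$, the label $y_l$ is independent of $f_J^{(l)}$. Take conditional expectations, cancel the noise variances, divide by $N$ and minimize over $\alpha$. ∎

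The second lemma corrects a Monte Carlo average with a new batch of points.

**Lemma 2** *Let $G$ be a PSD kernel whose reproducing kernel Hilbert space contains each $K_t$, with $\|K_t\|_G^2\le G(t,t)$. Suppose that an integer $k\ge1$, numbers $\kappa,w_0>0$ and a set $E$ satisfy*
$$w\ge w_0\ \text{ and }\ G(x,x)\le\kappa w(x)\ \text{ outside }E,\qquad\int_EG(x,x)\,d\mu\le\frac\kappa k.$$
*Let $\|g\|_\mu=1$, and draw $t_1,\dots,t_k,s_1,\dots,s_k$ independently from $w\mu$. Then there are $f_1=\sum_j\alpha_jK_{t_j}$ and $f_2=\sum_j\alpha_j'G_{s_j}$ with*
$$\mathbb E\|L_\mu g-f_1-f_2\|_\mu^2\le\frac{4\kappa^2}{k^2},\qquad\mathbb E\|f_2\|_G^2\le\frac{2\kappa}k,\qquad\mathbb E\big(\|\alpha\|_2^2+\|\alpha'\|_2^2\big)\le\frac2{kw_0}.$$

*Proof.* Take $\alpha_j=g(t_j)/(kw(t_j))$ if $t_j\notin E$, and $\alpha_j=0$ otherwise. Then $\mathbb E\|\alpha\|_2^2\le1/(kw_0)$. The residual $h=L_\mu g-f_1$ has mean $\int_EgK_t\,d\mu$, whose squared $G$-norm is at most $\kappa/k$ by Cauchy–Schwarz. Its variance is at most $k^{-1}\int_{E^c}g(t)^2G(t,t)/w(t)\,d\mu\le\kappa/k$. Thus $\mathbb E\|h\|_G^2\le2\kappa/k$.

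Condition on $h$. Let $\varphi(x)=w(x)^{-1/2}G_x$ outside $E$ and $\varphi=0$ on $E$, so that $\|\varphi\|_G^2\le\kappa$. Put
$$T=\sum_{j=1}^k\varphi(s_j)\otimes\varphi(s_j),\qquad f_2=T(T+\kappa)^{-1}h,\qquad r=h-f_2=\kappa(T+\kappa)^{-1}h.$$
Both $\|f_2\|_G$ and $\|r\|_G$ are at most $\|h\|_G$. Since $u/(u+\kappa)^2\le1/(4\kappa)$ for $u\geq0$, the coefficients of $f_2$ satisfy
$$\|\alpha'\|_2^2\le w_0^{-1}\langle h,T(T+\kappa)^{-2}h\rangle_G\le\frac{\|h\|_G^2}{4\kappa w_0}.$$

Draw one more point $s_0$ and put $T_+=T+\varphi(s_0)\otimes\varphi(s_0)$. By the Sherman–Morrison formula, $(T+\kappa)^{-1}\varphi(s_0)$ equals $(T_++\kappa)^{-1}\varphi(s_0)$ times a number in $[1,2]$. Exchangeability of $s_0,\dots,s_k$ gives
$$\mathbb E\int_{E^c}r^2d\mu=\mathbb E\langle r,\varphi(s_0)\rangle_G^2\le\frac{4\kappa^2}{k+1}\mathbb E\langle h,T_+(T_++\kappa)^{-2}h\rangle_G\le\frac\kappa k\|h\|_G^2.$$
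Also $\int_Er^2d\mu\le\|r\|_G^2\int_EG(x,x)\,d\mu\le\kappa\|h\|_G^2/k$. Averaging over $h$ proves the lemma. ∎

**Lemma 3** *Let $K$ be separating, let $\mu$ be an empirical measure, and draw $m\ge4$ landmarks by $a$-subsampling. For each $g$ there are coefficients $\alpha$, depending on the landmarks, such that*
$$\mathbb E\|f_\alpha-L_\mu g\|_\mu^2\le Cm^{-q(K,a)}\|g\|_\mu^2,\qquad\mathbb E\|\alpha\|_2^2\le C\|g\|_\mu^2.$$

*Proof.* If $Z=0$, then $\|L_\mu g\|_\mu=0$ and we take $\alpha=0$. Otherwise normalize $\|g\|_\mu=1$ and put $k=\lfloor m/4\rfloor$.

*Type IV.* Let $E=\{b^2<1/m\}$. Take $\alpha_j=g(\bar x_j)/(mw(\bar x_j))$ if $\bar x_j\notin E$, and $\alpha_j=0$ otherwise. In $L^2(\mu)$, the squared bias is at most $\int_Eb^2d\mu\le1/m$. Since $w\ge b^2$, the variance is at most $1/m$ and $\mathbb E\|\alpha\|_2^2\le1$.

*PSD kernels.* We use Lemma 2 with $G=K$. If $K$ has no zero, then $b\ge c$. We may take $E$ empty and $\kappa,w_0$ constant, which gives the order $m^{-2}$.

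In general the diagonal is positive, since no section is zero. So $\mathcal X$ has a finite partition into cells $Q$ with $K\ge c$ on $Q\times Q$. For $t\in Q$ we have $b(t)^2\ge c^2\mu(Q)$. Consequently $E=\{b<\tau\}$ has $\mu(E)\le C\tau^2$. Take
$$\tau=m^{-1/(2+a)},\qquad w_0=\tau^a,\qquad\kappa=C\tau^{-a}.$$
The hypotheses of Lemma 2 hold because $\tau^{-a}/m=\tau^2$. The error is at most $C\tau^4=Cm^{-4/(2+a)}$, and $kw_0\ge c$ bounds the coefficients.

*Hyperbolic kernels.* If $u\in V$ and $\langle u,u\rangle_K>0$, the form is nonpositive on the orthogonal complement of $u$. Hence
$$P_u(x,t)=\frac{u(x)u(t)}{\langle u,u\rangle_K}-K(x,t)\quad\text{is PSD}.\tag{2}$$
Some $u_0$ has $\langle u_0,u_0\rangle_K=1$, since otherwise $K$ would be negative semi-definite with zero diagonal, hence zero. We have $P_{u_0}(x,x)\le u_0(x)^2$, so $u_0(x)=0$ would force $K_x=0$. As $\mathcal X$ is connected, we may assume $u_0>0$. Thus
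$$K(x,t)=u_0(x)u_0(t)\big(1-\langle\psi_x,\psi_t\rangle\big)$$
for vectors $\psi_x$ in the unit ball of a Hilbert space. Twice the last factor equals $\|\psi_x-\psi_t\|^2+(1-\|\psi_x\|^2)+(1-\|\psi_t\|^2)$. With $A=2\max u_0/\min u_0$, this gives
$$0\le K(x,t)\le A\big(K(x,z)+K(z,t)\big)\quad\text{for all }x,t,z.\tag{3}$$

Put $\sigma=\|b\|_\mu$ and $\bar a=\min\{a,1\}$. The choice $\alpha=0$ has error at most $\sigma^2$. For type III this suffices when $m\sigma^{2-\bar a}\le1$. For type I we always have $\sigma\ge\min K>0$. So we may assume $m\sigma^{2-\bar a}\ge c$.

Take $L^2$ norms in (3), first in $(x,t)$ and then in $z$. Together with Jensen's inequality $Z\le\sigma^a$, this yields
$$b\ge\frac\sigma{2A},\qquad K(x,t)\le A\big(b(x)+b(t)\big),\qquad w\ge c\,(b/\sigma)^{\bar a}\ge c.\tag{4}$$

Call a pair $(z,z')$ *good* if $b(z)\le2\sigma$ and $K(z,z')\ge b(z)/2$. The first condition holds on a set of $\mu$-measure at least $3/4$, and hence with probability at least $c$ under $w\mu$. For such $z$, (4) gives $K(z,x)\le Cb(x)$ for all $x$. Since $0\le K\le1$, it follows that $w(x)\ge c\sigma^{-\bar a}K(z,x)^2$. The second condition therefore has conditional probability at least
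$$c\sigma^{-\bar a}\int_{\{K_z\ge b(z)/2\}}K_z^2\,d\mu\ge\tfrac34c\,\sigma^{-\bar a}b(z)^2\ge c'\sigma^{2-\bar a}.$$
Group the first $2k$ landmarks into pairs. If none is good, take $\alpha=0$. This contributes at most $\sigma^2\exp(-cm\sigma^{2-\bar a})$ to the expected error.

Otherwise take the first good pair and set
$$u=K_z+\vartheta K_{z'},\qquad\vartheta=\frac{\sigma}{K(z,z')}\le4A.$$
Then $\langle u,u\rangle_K\ge2\sigma$. By (3) and (4), $0\le u(x)\le(1+A\vartheta)K(z,x)+A\sigma\le Cb(x)$. Define
$$G(x,t)=\frac{u(x)u(t)}{\langle u,u\rangle_K}+P_u(x,t)=\frac{2u(x)u(t)}{\langle u,u\rangle_K}-K(x,t).$$
By (2), $G$ is a sum of two PSD kernels. The function $K_t$ is the difference of their sections at $t$, so $\|K_t\|_G^2\le G(t,t)$. Moreover,
$$G(x,x)\le Cb(x)^2/\sigma\le C\sigma^{\bar a-1}w(x).$$
Conditionally on the first $2k$ landmarks, apply Lemma 2 to the next $2k$, with $E$ empty, $w_0=c$ and $\kappa=C\sigma^{\bar a-1}$.

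The function $f_2$ lies in $\mathcal H_m$, because
$$f_2=\zeta u-\sum_j\alpha_j'K_{s_j},\qquad\zeta=\frac{2\sum_j\alpha_j'u(s_j)}{\langle u,u\rangle_K}.$$
Since $P_u$ is PSD, $\zeta^2\le4\|f_2\|_G^2/\langle u,u\rangle_K$. Hence $\mathbb E\zeta^2\le C/(m\sigma^{2-\bar a})\le C$, and the coefficient bound follows. The total expected error is at most
$$C\sigma^{2\bar a-2}m^{-2}+\sigma^2\exp(-cm\sigma^{2-\bar a}).$$
For type I this is $O(m^{-2})$. For type III, put $v=m\sigma^{2-\bar a}\ge1$ and $q=2/(2-\bar a)\le2$. The bound equals $m^{-q}(Cv^{q-2}+v^qe^{-cv})=O(m^{-q})$. ∎

*Proof of Theorem 1.* Fix $g\in L^2(\rho_{\mathcal X})$ and let $\mu$ be as in Lemma 1. Then $\mathbb E\|g\|_\mu^2=\|g\|_\rho^2$ and $\mathbb E\|L_Kg-f_\rho\|_\mu^2=\|L_Kg-f_\rho\|_\rho^2$. Conditioning on $x_1$ and separating its own term gives
$$\mathbb E\|L_\mu g-L_Kg\|_\mu^2=\mathbb E\big(L_\mu g-L_Kg\big)(x_1)^2\le\frac{(N-1)+4}{N^2}\|g\|_\rho^2\le\frac4N\|g\|_\rho^2.$$
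By Lemmas 1 and 3, the expected excess risk is at most
$$3\|L_Kg-f_\rho\|_\rho^2+C\big(N^{-1}+m^{-q}+\lambda m\big)\|g\|_\rho^2+\frac{16m}N.$$
Use $\lambda m\le m^{-2}\le m^{-q}$ and take the infimum over $g$. ∎

### C Proof of Theorem 2

The upper bound follows from Theorem 1, since $m/n\le m^{-2}$. The middle inequality holds because $f_{\mathbf z}\in\mathcal H_m$.

For the lower bound, let $n\ge m\ge m_0$. We will choose a finite set $S$ and a point $t\notin S$, both independent of $m$, and take
$$\rho_{\mathcal X}=(1-\epsilon)\operatorname{Unif}(S)+\epsilon\delta_t,\qquad y=f_\rho(x),$$
where $\epsilon\to0$ as $m\to\infty$. We use two observations.

- If $f_\rho=L_Kg$ with $\|f_\rho\|_\rho^2\le\nu^\beta$ and $\|g\|_\rho^2\le\nu^{\beta-1}$ for some $\nu>0$, then $D(\lambda)\le\min\{\nu^\beta,\lambda\nu^{\beta-1}\}\le\lambda^\beta$.
- If $|f_\rho|\le1/2$, then $|\pi(f)-f_\rho|\ge\min\{|f-f_\rho|,1/2\}$ pointwise.

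**Target (a).** Suppose that $u=\sum_{s\in S}c_sK_s$ vanishes on $S$ and $u(t)\ne0$. For $\beta\in(0,1]$, take
$$f_\rho=\epsilon^{\beta/2}K_t=L_K\big(\epsilon^{\beta/2-1}\mathbf 1_{\{t\}}\big).$$
For small $\epsilon$, both observations apply, with $\nu=\epsilon$. The functional $f\mapsto\sum_sc_sf(s)$ vanishes on $\operatorname{sp}(S)$ and takes the value $\epsilon^{\beta/2}u(t)$ at $f_\rho$. Hence every $f\in\operatorname{sp}(S)$ has $\max_S|f-f_\rho|\ge c\epsilon^{\beta/2}$, and
$$\|\pi(f)-f_\rho\|_\rho^2\ge c\,\epsilon^\beta.\tag{5}$$

**Target (b).** Suppose that the Gram matrices of $S$ and $S\cup\{t\}$ are invertible, and that $\beta\ge1/2$. On the support, take $f_\rho=c_1\epsilon^{\beta-1/2}\mathbf 1_{\{t\}}$. Inverting the larger Gram matrix gives $f_\rho=L_Kg$ with $\|g\|_\rho^2\le Cc_1^2\epsilon^{2\beta-2}$. For a small constant $c_1$, both observations apply, with $\nu=\epsilon^2$.

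Invertibility of $K_{SS}$ gives $|f(t)|\le C\max_S|f|$ for $f\in\operatorname{sp}(S)$. Hence $\max_{S\cup\{t\}}|f-f_\rho|\ge c\epsilon^{\beta-1/2}$. Every atom has mass at least $\epsilon$, so
$$\|\pi(f)-f_\rho\|_\rho^2\ge c\,\epsilon^{2\beta}.\tag{6}$$

**Missing the point $t$.** Let $\mu$ be the empirical measure of the $n$ inputs. By the inequalities of Markov and Chebyshev, for large $m_0$ the event
$$\mu(t)\le4\epsilon,\qquad\mu(s)\ge\frac1{2|S|}\quad\text{for all }s\in S$$
has probability at least $1/2$. On this event, let $p_t$ be the probability that one draw selects $t$. If $p_t\le1/(2m)$ throughout the event, then $\mathcal H_m\subset\operatorname{sp}(S)$ with probability at least $1/4$. Then (5) or (6) gives a lower bound in expectation.

If $K_{SS}\ne0$, then $Z\ge c$ on the event, and
$$p_t=\mu(t)b(t)^a/Z\le C\epsilon\,b(t)^a\le C\epsilon.\tag{7}$$
In each case below, a small constant $c_0$ ensures $p_t\le1/(2m)$.

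*Kernels with a trap.* By Theorem 3 these include all kernels of type IV. Let $S$ be a trap and choose $t$ as in target (a). With $\epsilon=c_0/m$, (5) and (7) give the bound $cm^{-\beta}$.

*Type II.* Choose $z,t$ with $K(z,t)=0$ and put $S=\{z\}$. The diagonal of $K$ is nowhere zero, so $z\neq t$ and target (b) applies. Here $b(t)^2\le\mu(t)$, so (7) gives $p_t\le C\epsilon^{1+a/2}$. With $\epsilon=c_0m^{-2/(2+a)}$, (6) gives $cm^{-4\beta/(2+a)}$.

*Type III with $a\le1$.* If $K(z,x)=0$, then (3) gives $K(z,z)=0$. Put $S=\{z\}$ and choose $t$ with $K(z,t)\ne0$. Target (a) applies with $u=K_z$. If $\mu(t)=0$, then $p_t=0$. Otherwise $Z\ge\mu(z)b(z)^a\ge c\mu(t)^{a/2}$, so $p_t\le C\epsilon^{1-a/2}$. With $\epsilon=c_0m^{-2/(2-a)}$, (5) gives $cm^{-2\beta/(2-a)}$.

*Type I, and type III with $a>1$.* We need the bound $cm^{-2\beta}$. A trap would give a larger bound, so assume there is none. Since $\dim V\ge3$, there is an independent triple $(s,s',t)$. Put $S=\{s,s'\}$. By Step 1 of Appendix A, target (b) applies. With $\epsilon=c_0/m$, (6) and (7) give the claim. ∎

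### D Proof of Theorem 4

Here $V=\operatorname{span}\{1,x,x^\theta\}$. By strict convexity of $x^\theta$, the sections at any three distinct points span $V$. In particular, $K$ is separating.

**Lower bound.** Put $\epsilon=1/(2m)$, $\delta=\epsilon^{1/(2\theta)}$, $S=\{0,\delta\}$ and $t=1/2$. Use the marginal of Appendix C and $y=f_\rho(x)=\sqrt\epsilon K_t(x)$, so that $\rho\in\mathcal P_1$. Each landmark has law $\rho_{\mathcal X}$, so all landmarks lie in $S$ with probability at least $1/2$. Define
$$\ell(f)=f(\delta)-f(0)-\eta\,\big(f(t)-f(0)\big),\qquad\eta=\frac{2\delta^{1+\theta}}{\delta t^\theta+\delta^\theta t}\le C\delta^\theta=C\sqrt\epsilon.$$
Then $\ell(K_0)=\ell(K_\delta)=0$ and $|\ell(f)|\le C\|f\|_\rho$. For large $m$,
$$3\ell(K_t)=\delta t^\theta+\delta^\theta t-2\eta t^{1+\theta}\ge c\delta.$$
Thus $\|f-f_\rho\|_\rho^2\ge c\epsilon\delta^2=c\epsilon^{1+1/\theta}$ for every $f\in\operatorname{sp}(S)$. If clipping changes $f$ at one of the three atoms, the clipped error is at least $\epsilon/4$. The lower bound follows in either case.

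**Upper bound.** Let $|h|$ be the Euclidean norm of the coefficients of $h\in V$ in the basis $1,x,x^\theta$. The supremum and the Lipschitz constant of $h$ are at most $C|h|$. Fix an empirical measure $\mu$ and $g$ with $\|g\|_\mu=1$. Put $k=\lfloor m/2\rfloor$ and $\delta=m^{-1/(2\theta)}$. The residual
$$h=L_\mu g-\frac1k\sum_{j=1}^kg(\bar x_j)K_{\bar x_j}$$
satisfies $\mathbb E|h|^2\le C/m$.

Let $S$ be the set of distinct points among the next $k$ landmarks. If $|S|\ge3$, then $h\in\operatorname{sp}(S)$ and we take $f=h$. If $|S|\le2$, we claim that some $f\in\operatorname{sp}(S)$ satisfies
$$\max_{x\in S}|h(x)-f(x)|\le C\delta|h|,\qquad\|h-f\|_\infty\le C\delta^{1-\theta}|h|.\tag{8}$$

If $S$ has diameter at most $\delta$, take $f=h(s)K_s/K(s,s)$ for any $s\in S$, and use the Lipschitz bound.

Otherwise $S=\{s,s'\}$ with $s'-s>\delta$. Put
$$u=\frac{K_{s'}-K_s}{s'-s},\qquad v=\frac{s'^\theta-s^\theta}{s'-s}.$$
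Then $3u(x)=vx+x^\theta$ and $\delta^{\theta-1}\le s'^{\theta-1}\le v\le2$. The Gram matrix of $K_s,u$ has bounded entries. Since $0\le vs-s^\theta\le v/2$, its determinant is
$$\tfrac19\big(2v-(vs-s^\theta)^2\big)\ge\tfrac19v\ge\tfrac19\delta^{\theta-1}.$$
Both $\langle h,K_s\rangle_K$ and $\langle h,u\rangle_K$ are at most $C|h|$ in absolute value. So the interpolant $f\in\operatorname{span}\{K_s,u\}$ of $h$ on $S$ has $\|f\|_\infty\le C\delta^{1-\theta}|h|$. This proves (8).

Draw a further point $s_0$ from $\mu$. If $|S|\le2$ and $s_0\notin S$, then $s_0$ occurs exactly once among $k+1$ draws that take at most three values. By exchangeability this has probability at most $3/(k+1)$. Since $S$ is independent of $h$,
$$\mathbb E\inf_{f\in\mathcal H_m}\|f-L_\mu g\|_\mu^2\le\frac Cm\Big(\delta^2+\frac{\delta^{2-2\theta}}m\Big)\le Cm^{-1-1/\theta}.$$

Let $\lambda\downarrow0$ in Lemma 1. The minimum there is at most $1$, so dominated convergence removes the penalty. The final step of the proof of Theorem 1 then gives the bound $C\big(D(m^{-1-1/\theta}+n^{-1})+m/n\big)$. For $\rho\in\mathcal P_1$ and $n\ge m^3$, this is at most $Cm^{-1-1/\theta}$. ∎
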